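\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\im}{im}

\title{A Short Proof of Convergence for Stubborn Opinions\\ on Cellular Sheaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bosca and Ghrist proved that, on a finite graph with finite-dimensional stalks,
sheaf diffusion with clamped directions converges exponentially to the nearest
solution of a sheaf Poisson equation, and that this limit minimizes disagreement
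under the constraints. We derive the whole theorem from one differential
inequality for the \emph{speed} of the trajectory. The proof needs no solvability
lemma, no solution formula, and no diagonalization. That the Poisson equation has
a solution is one of its conclusions.

The same argument gives their theorem on partial learning of expression maps.
When opinions and expressions evolve together, a weaker estimate on the speed
recovers the approach of precompact orbits to the set of equilibria.
\end{abstract}


\section{Introduction}\label{sec:intro}

People who refuse to yield on some questions may still bargain over others. How
can one tell that the bargaining will settle? One way is to work out the final
compromise and measure the distance to it. Another is to watch the concessions.
If they shrink geometrically, their total is finite, and a settlement is reached
whether or not anyone could have named it in advance.

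Network models of this process include averaging dynamics~\cite{degroot} and
models with fixed sources of influence~\cite{taylor}. Hansen and Ghrist~\cite{HG}
placed them on \emph{discourse sheaves} and showed that, when some agents are
wholly stubborn, opinions tend to a harmonic extension. Bosca and
Ghrist~\cite{BG} let each agent clamp any subspace of its opinions. Their main
convergence theorem~\cite[Theorem~3.2]{BG} identifies the limit as the solution
of a sheaf Poisson equation nearest to the initial state. Behind both results
stands the classical gradient flow of a linear least-squares
problem~\cite{showalter}.

The proofs in~\cite[Theorem~5.1]{HG} and~\cite{BG} take the first way. Since the
Laplacian may be singular, they need a range inclusion to ensure that an
equilibrium exists. They then solve the forced equation with matrix exponentials
and a pseudoinverse, and pass to the limit by diagonalization. The shortest
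alternative we know is the textbook one: solve the normal equations, subtract a
solution, split off the kernel, and show that the remainder decays. Cobb and
Gebhart~\cite[Theorem~3.2]{CG} argue in this manner for a nonsingular problem in
discrete time.

This paper takes the second way. The velocity obeys the \emph{unforced} heat
equation, because differentiation removes a constant. It is also orthogonal to
every global section of the sheaf of free opinions, because it is a value of the
adjoint coboundary. Thus the forcing and the kernel, which are the two
difficulties of the problem, do not affect the velocity at all. The speed decays
exponentially, and one integration produces the limit together with the two
relations that characterize it.

The devices involved are old. The squared speed is Krasovskii's Lyapunov
function~\cite{krasovskii}. Solving an equation by following a trajectory of
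finite length is a method of Polyak~\cite{polyak}, developed extensively by
Ramm~\cite{ramm}. Hansen and Ghrist already note that the velocity is orthogonal
to the kernel, deducing this from the range inclusion. The least-squares form of
the clamped energy appears in~\cite{seely,BGnn}. Our contribution is to combine
these ideas so that the preliminary steps of the earlier proofs can be dropped.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:opinions} proves the
main theorem in full and compares the proof with its predecessors. The other two
sections are supplements: Section~\ref{sec:expressions} transfers the proof to
stubborn expressions, and Section~\ref{sec:joint} records what survives for the
nonconvex joint dynamics.


\section{Preliminaries: Sheaves and Coboundaries}\label{sec:prelim}

We use the conventions of~\cite{HG,BG}, but none of their results. Throughout,
$G=(V,E)$ is a finite graph without loops. It need not be connected.

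\begin{definition}
A \emph{discourse sheaf} $\F$ on $G$ consists of finite-dimensional real inner
product spaces $\F(v)$ and $\F(e)$, the \emph{stalks} over the vertices and
edges, together with a linear \emph{restriction map}
$\F_{v\unlhd e}\colon\F(v)\to\F(e)$ whenever $v$ is an endpoint of $e$.
\end{definition}

A vector $x_v\in\F(v)$ is what agent $v$ believes, and $\F_{v\unlhd e}x_v$ is
what $v$ says along $e$. Form the orthogonal sums
$C^0(G;\F)=\bigoplus_v\F(v)$ and $C^1(G;\F)=\bigoplus_e\F(e)$. Once the edges
are oriented, the \emph{coboundary} $\delta\colon C^0(G;\F)\to C^1(G;\F)$ is
\[
(\delta x)_e=\F_{v\unlhd e}x_v-\F_{w\unlhd e}x_w \qquad (e=w\to v).
\]
The \emph{disagreement} of $x$ is $\|\delta x\|^2$, the \emph{Laplacian} is
$L_\F=\delta^T\delta$, and the space of \emph{global sections} is
$H^0(G;\F)=\ker\delta$. This space equals $\ker L_\F$, since
$\langle x,L_\F x\rangle=\|\delta x\|^2$.

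The pseudoinverse $M^\dagger$ of a linear map $M$ occurs in the statements
below. We need only its definition: $M^\dagger$ is linear, vanishes on
$(\im M)^\perp$, and satisfies $M^\dagger Mh=h$ for $h\perp\ker M$.


\section{Stubborn Opinions}\label{sec:opinions}

\subsection{The Free Coboundary}

Each agent $v$ chooses a subspace $S_v\subseteq\F(v)$, possibly zero, in which
it will not move.

\begin{definition}[Free opinions {\cite[Definition~3.1]{BG}}]
The \emph{sheaf of free opinions} $\Q$ is obtained from $\F$ by replacing each
vertex stalk with $S_v^\perp$, keeping the edge stalks, and restricting the maps.
\end{definition}

The space $C^0(G;\F)$ is the orthogonal sum of $C^0(S)=\bigoplus_vS_v$ and
$C^0(\Q)=\bigoplus_vS_v^\perp$, with projections $P_S$ and $P_\Q$. We write a
state as $x=u+y$, where $u\in C^0(S)$ is clamped and $y\in C^0(\Q)$ is free. The
coboundary of $\Q$ is the restriction $D$ of $\delta$ to $C^0(\Q)$, so
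$D^T=P_\Q\delta^T$. The two blocks of $L_\F$ that drive the free opinions are
therefore
\[
L_\Q y=P_\Q L_\F y=D^TDy,\qquad L_{QS}u=P_\Q L_\F u=D^T\delta u .
\]

Let $N$ be the orthogonal complement of $\ker D=\ker L_\Q$ in $C^0(\Q)$. The map
$D^T$ takes its values in $N$, because
$\langle D^T\xi,h\rangle=\langle\xi,Dh\rangle=0$ for $h\in\ker D$. Also,
$\|Dh\|^2$ has no zero on the unit sphere of $N$, so its minimum $\lambda$ there
is positive (put $\lambda=1$ if $N=0$). Thus
\begin{equation}\label{eq:gap}
\|Dh\|^2\ge\lambda\|h\|^2\qquad(h\in N).
\end{equation}

\subsection{Convergence from Decay of the Speed}

The following is~\cite[Theorem~3.2]{BG}, with the exponential bound made
explicit.

\begin{theorem}[Convergence with clamped directions]\label{thm:main}
Let $\F$ be a discourse sheaf on $G$, let $u\in C^0(S)$, and let $\alpha>0$.
Given any $y(0)\in C^0(\Q)$, let $y(t)$ solve
\begin{equation}\label{eq:flow}
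\frac{dy}{dt}=-\alpha\,(L_\Q y+L_{QS}u),
\end{equation}
and put $x(t)=u+y(t)$. Then:
\begin{enumerate}
\item $y(t)$ has a limit $y^\infty$, and
$\|y(t)-y^\infty\|\le\lambda^{-1}e^{-\alpha\lambda t}\,\|P_\Q L_\F x(0)\|$ for
$t\ge0$.
\item The sheaf Poisson equation $L_\Q y=-L_{QS}u$ has solution set
$\mathcal{A}=y^\infty+H^0(G;\Q)$, where $H^0(G;\Q)=\ker L_\Q$.
\item The point of $\mathcal{A}$ nearest to $y(0)$ is $y^\infty$, and
$y^\infty=y(0)-L_\Q^\dagger P_\Q L_\F x(0)$.
\item Among all $x$ with $P_Sx=u$, the state $x^\infty=u+y^\infty$ has least
disagreement.
\end{enumerate}
\end{theorem}

Equation~\eqref{eq:flow} is linear, so its solution exists for all time. The
plan is to apply~\eqref{eq:gap} to its right-hand side, which lies in $N$
wherever the trajectory happens to be.

\begin{proof}
Put $b=\delta u$ and $g(t)=D^T(Dy(t)+b)=P_\Q L_\F x(t)$. Then $g\in N$ and
$dy/dt=-\alpha g$, so $dg/dt=-\alpha D^TDg$. By~\eqref{eq:gap},
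\begin{equation}\label{eq:speed}
\frac{d}{dt}\|g\|^2=-2\alpha\|Dg\|^2\le-2\alpha\lambda\|g\|^2 ,
\end{equation}
whence $\|g(t)\|\le e^{-\alpha\lambda t}\|g(0)\|$. Therefore
$y(t)=y(0)-\alpha\int_0^tg$ converges, and bounding the tail of the integral
gives~(1). Since $g$ tends to zero and stays in $N$, the limit satisfies
\begin{equation}\label{eq:two}
D^T(Dy^\infty+b)=0,\qquad y(0)-y^\infty\perp\ker D .
\end{equation}

The first relation says that $y^\infty$ solves the Poisson equation, which
gives~(2). The second says that $y^\infty$ is the foot of the perpendicular from
$y(0)$ to $\mathcal{A}$. It also lets us apply $L_\Q^\dagger$ to
$L_\Q(y(0)-y^\infty)=g(0)$ and obtain $y(0)-y^\infty=L_\Q^\dagger g(0)$, which
completes~(3). Finally, the states allowed in~(4) are $x^\infty+h$ with
$h\in C^0(\Q)$, and by the first relation their disagreement is
\begin{equation}\label{eq:pythagoras}
\|D(y^\infty+h)+b\|^2=\|Dy^\infty+b\|^2+\|Dh\|^2 .
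\end{equation}
This is least at $h=0$.
\end{proof}

In social terms, $g$ is the pressure on the negotiable opinions. When the
stubborn positions are incompatible, disagreement stays bounded away from zero,
but this pressure still dies out exponentially.

\begin{example}[One edge]
We revisit an example from~\cite[Appendix~D]{BG}. Take an edge $e=w\to v$ with
$\F(w)=\R^2$, $\F(v)=\F(e)=\R$, $\F_{w\unlhd e}=[\tfrac12\ \ \tfrac12]$ and
$\F_{v\unlhd e}=[1]$. Clamp the first coordinate of $x_w$ at $1$, and start the
two free coordinates at $y(0)=(1,-1)$. Here $D=[-\tfrac12\ \ 1]$, $b=-\tfrac12$
and $\lambda=\tfrac54$, and $g(t)=e^{-5\alpha t/4}(1,-2)$. Integrating gives
\[
y^\infty=(1,-1)-\tfrac45(1,-2)=(\tfrac15,\tfrac35).
\]
The bound in Theorem~\ref{thm:main}(1) holds with equality at every time.
\end{example}

\subsection{Relation to Earlier Proofs}

The step singled out as the key one in~\cite{BG} is the inclusion
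$\im L_{QS}\subseteq\im L_\Q$. Here it is a consequence of
Theorem~\ref{thm:main}(2). We have not assumed it in another form: the proof
uses the immediate inclusion $\im D^T\subseteq N$, but neither the reverse
inclusion nor the identity $\im D^TD=\im D^T$.

The textbook argument uses that identity to find an equilibrium $y^*$. It splits
$y-y^*$ along $\ker D\oplus N$, checks that the first component is constant, and
proves that the second decays. Our proof keeps only the decay estimate, at the
price of one integration. Table~\ref{tab:compare} lists the steps.

\begin{table}[ht]
\centering\small
\caption{What three proofs of Theorem~\ref{thm:main} require.}
\label{tab:compare}
\begin{tabular}{@{}llll@{}}
\toprule
& Bosca--Ghrist & Textbook argument & This paper\\
\midrule
Solvability, proved first & range inclusion & normal equations & not needed\\
Rewriting the trajectory & solution formula & translation by $y^*$ & $y(0)-\alpha\int_0^t g$\\
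Separating the kernel & limit of $e^{-\alpha tL_\Q}$ & invariant splitting & not needed\\
Decay & diagonalization & diagonalization or~\eqref{eq:gap} & \eqref{eq:gap}\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Relation to harmonic extension]
If every $S_v$ is zero, Theorem~\ref{thm:main} is the convergence theorem for
sheaf diffusion~\cite[Theorem~4.1]{HG}. If every $S_v$ is either zero or the
whole stalk, it is the theorem on harmonic extension~\cite[Theorem~5.1]{HG}. The
proof above thus covers both.
\end{remark}


\section{Stubborn Expressions}\label{sec:expressions}

Now let the opinions $x$ be fixed, and let the restriction maps in a set $\I$ of
incidences $(v,e)$ adapt while the others stay frozen. Collect the adapting maps
in a vector
\[
\rho\in\bigoplus_{(v,e)\in\I}\operatorname{Hom}(\F(v),\F(e)),
\]
and give this space the Frobenius inner product. Let $E'$ be the set of edges
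that occur in $\I$. The part of $\delta x$ on $E'$ has the form $A\rho+c$, where
$A$ is linear and $c$ is the contribution of the frozen maps.

\begin{theorem}[Partial learning {\cite[Theorem~4.1]{BG}}]\label{thm:learning}
For $\beta>0$ and any $\rho_0$, the equation $d\rho/dt=-\beta A^T(A\rho+c)$ has
a unique global solution with $\rho(0)=\rho_0$. It tends exponentially to
\[
\rho^\infty=\rho_0-A^\dagger(A\rho_0+c),
\]
which is the minimizer of $\|A\rho+c\|$ nearest to $\rho_0$. If $-c\in\im A$,
the limiting sheaf has no discrepancy on $E'$.
\end{theorem}

Bosca and Ghrist point out that the two problems have the same structure. Indeed,
our derivation of~\eqref{eq:speed}--\eqref{eq:pythagoras} used only that $D$ is
a linear map of finite-dimensional inner product spaces and that $b$ is a vector
in its target.

\begin{proof}
Existence and uniqueness hold because the equation is linear. Replace
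$(D,b,y,\alpha)$ by $(A,c,\rho,\beta)$ in the proof of Theorem~\ref{thm:main}.
This gives exponential convergence to some $\rho^\infty$.
By~\eqref{eq:pythagoras} the minimizers form $\rho^\infty+\ker A$, and
by~\eqref{eq:two} the nearest one to $\rho_0$ is $\rho^\infty$. Moreover,
\[
A\rho_0+c=A(\rho_0-\rho^\infty)+(A\rho^\infty+c),
\]
where $\rho_0-\rho^\infty\perp\ker A$ and $A\rho^\infty+c\perp\im A$
by~\eqref{eq:two}. Applying $A^\dagger$ gives the formula. If $-c\in\im A$, the
minimum is zero.
\end{proof}


\section{Joint Diffusion with Stubborn Agents}\label{sec:joint}

Finally, let $y$ and $\rho$ evolve together. For an edge $e=\{v,w\}$, write
$a_{v,e}=\F_{v\unlhd e}x_v$. With rates $\alpha,\beta>0$, the joint dynamics
of~\cite{BG} are
\begin{equation}\label{eq:joint}
\frac{dy}{dt}=-\alpha P_\Q\delta^T\delta x,\qquad
\frac{d}{dt}\F_{v\unlhd e}=-\beta\,(a_{v,e}-a_{w,e})\,x_v^T
\quad\text{for }(v,e)\in\I .
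\end{equation}
Call an edge \emph{asymmetric} (Type~A in~\cite{BG}) if exactly one of its two
maps adapts. The next statement is~\cite[Theorem~5.2]{BG}, with the meaning of
its converse clause spelled out; see Remark~\ref{rmk:converse}.

\begin{theorem}[Joint dynamics]\label{thm:joint}
The flow~\eqref{eq:joint} has the following properties.
\begin{enumerate}
\item The energy $\Psi=\frac12\|\delta x\|^2$ never increases, and every
precompact forward orbit approaches the set of equilibria.
\item If no edge is asymmetric, then $\|\delta\|_F$ never increases.
\item If some asymmetric edge has a nonzero stalk and $x(0)$ is nonzero at both
of its endpoints, then $\|\delta\|_F$ initially increases for some choice of
$\delta(0)$.
\end{enumerate}
\end{theorem}

The energy need not be convex, so~\eqref{eq:speed} is lost. A two-sided bound on
the same derivative still forces the speed to zero, by a standard argument in
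the spirit of Barbalat's lemma. This takes the place of LaSalle's principle. The
edgewise computation for~(2) and~(3) is that of~\cite{BG}.

\begin{proof}
In the coordinates $z=(y/\sqrt\alpha,\rho/\sqrt\beta)$, the
system~\eqref{eq:joint} reads $dz/dt=-g$ with $g=\nabla\Psi(z)$. Hence
$d\Psi/dt=-\|g\|^2\le0$. Consider a precompact forward orbit. Since $\Psi\ge0$,
the function $\|g\|^2$ is integrable on $[0,\infty)$. The Hessian of the
polynomial $\Psi$ has norm at most some $C$ on the orbit, so
\[
\Bigl|\frac{d}{dt}\|g\|^2\Bigr|
=2\bigl|\langle g,\nabla^2\Psi\,g\rangle\bigr|\le2C\|g\|^2 .
\]
Thus $\|g\|^2$ has an integrable derivative and hence a limit, which must be
zero. Every limit point of $z(t)$ as $t\to\infty$ is therefore an equilibrium,
and precompactness gives~(1).

The quantity $\|\delta\|_F^2$ is the sum of the squared norms of the restriction
maps, and for $(v,e)\in\I$,
\begin{equation}\label{eq:edge}
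\frac{d}{dt}\|\F_{v\unlhd e}\|_F^2=-2\beta\,\langle a_{v,e},\,a_{v,e}-a_{w,e}\rangle .
\end{equation}
An edge with two adapting maps contributes $-2\beta\|a_{v,e}-a_{w,e}\|^2$ to the
derivative, and an edge with none contributes zero. This proves~(2). For~(3),
let $e=\{v,w\}$ be the given edge, with $(v,e)\in\I$. Choose its initial maps so
that $a_{w,e}=2a_{v,e}\ne0$, and set all other initial maps to zero. The
derivative of $\|\delta\|_F^2$ at time zero is then $2\beta\|a_{v,e}\|^2>0$.
\end{proof}

\begin{remark}[The converse clause]\label{rmk:converse}
In~\cite{BG}, parts~(2) and~(3) are stated as an equivalence, whose converse is
argued by choosing suitable initial conditions. The nondegeneracy in~(3) is
implicit there and cannot be removed. If an asymmetric edge has zero stalk, or
has an endpoint whose whole opinion is pinned at zero, then~\eqref{eq:edge}
shows that it never contributes a positive term.
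\end{remark}


\section{Conclusion}

With restriction maps fixed, clamping some directions changes where sheaf
diffusion ends, but the velocity still diffuses without forcing on the sheaf of
free opinions, orthogonally to its global sections. Its exponential decay yields
the existence of an equilibrium, the rule that selects the limit, and the rate
of approach. The same is true of expression maps when opinions are fixed. When
both evolve, the argument shows that the speed vanishes along precompact orbits;
it gives no rate and does not decide which orbits are precompact.


\end{document}
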